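\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{\LARGE\bf A Relax-and-Commit Federated Method with Near-Optimal Privacy Guarantees for Personalized Learning under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained personalized federated learning, each of $m$ agents must choose a model from its own confidential feasible set. We ask how much accuracy is lost if these sets are protected by joint differential privacy and every model must be exactly feasible. The sets may be arbitrary compact sets, including sparsity, rank and quantization constraints. We propose Relax-and-Commit, which privately solves a convex relaxation, lets a random half of the undecided agents fix their models, and repeats. If the agents share a coupling weight that does not exceed the strong convexity of the loss, it reaches the \emph{global} optimum within $\tO(T/(m\eps)^2)$, where $T$ is the trace of a Hessian bound. This bound does not involve the dimension and is optimal up to logarithmic factors, whereas independent rounding leaves an error of order $1/m$. We also determine the minimax error for convex sets in every dimension, and for stronger coupling in high dimension. The central observation is that the privacy of the solver itself controls the rounding error. It yields a jointly private Shapley--Folkman theorem in every norm, so that separable integer programs can be solved with the accuracy previously known for convex programs.
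\end{abstract}

\section{INTRODUCTION}

\noindent Devices that train a model together rarely have the same memory, precision or operating requirements, and these requirements can be as sensitive as the training data. Ebrahimi, Burbano and Yousefian~\cite{EBY} model this situation in federated learning (FL) by the problem
\begin{align}
\min_{\bx}\quad & f(\bx)\triangleq\tfrac1m\textstyle\sum_{i=1}^m\left(f_i(\bar x)+\tfrac{\sigma_i}{2}\|x_i-\bar x\|^2\right)\nonumber\\
\text{s.t.}\quad & x_i\in X_i\subseteq\R^n,\qquad i\in[m],\tag{CP-FL}\label{P}
\end{align}
where $\sigma_i>0$, $\bar x$ is the average of the models, and only agent $i$ knows $X_i$. For convex sets, their method PCE-FedAvg attains accuracy $\tau$ in $\mathcal O(\tau^{-2})$ rounds and never transmits a description of $X_i$. Two basic questions remain. First, the transmitted iterates contain projections onto $X_i$, and no bound is given on what they reveal. What does a formal privacy guarantee cost? Second, the memory and complexity budgets that motivate the problem are usually nonconvex. Can one still approach the global optimum?

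The two questions interact. The average of many nonconvex sets is nearly convex, so one can solve a convex relaxation and round its solution. If the agents round independently, no privacy is lost, but the objective deteriorates by order $1/m$. Shapley--Folkman rounding reduces the loss to order $1/m^2$, but it does linear algebra on the individual agents' feasible points, which are the objects to be protected.

We show that both advantages can be had at once. Our method solves the relaxation through a sequence of public, differentially private prices. Each undecided agent then commits to a sample of its relaxed solution with probability $1/2$, and the relaxation is solved again. At any fixed price, the expected loss of an agent from this lottery is \emph{half} the regret of its previous relaxed solution. The new prices do depend on the outcome of the lottery, but privacy limits the effect of this dependence to a factor $e^{\eps}\le2$. Commitment therefore costs essentially nothing, and after about $\log_2m$ phases every agent holds a feasible model.

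\textbf{Related Work.} Joint differential privacy was introduced in~\cite{KPRU}. The closest earlier result is that of Hsu, Huang, Roth and Wu~\cite{HHRW}, who solve separable \emph{convex} programs with $n$ coupling constraints and sensitivity $r$ with total violation $\tO(nr/\eps)$; see~\cite{HZ} for sharper bounds for packing. We use their architecture of noisy public prices and local best responses. Integral solutions are obtained there by independent rounding, whose fluctuations can be of order $\sqrt m$.

Without privacy, near-convexity of large sums goes back to~\cite{Starr,AE}. For smooth aggregative problems, Bonnans et al.~\cite{BLOPW} prove a relaxation gap of order $\min\{m,n\}/m^2$ and give a Frank--Wolfe method with error $\mathcal O(1/m)$. The methods of~\cite{Wang,DA} compute Shapley--Folkman decompositions centrally. Banaszczyk's theorem~\cite{Ban} and its algorithmic extension to general sets~\cite{BDGL} give centralized, non-private rounding at the Gaussian scale. Theorem~\ref{thm:norm} is a federated and private counterpart, with additional logarithmic factors. Discrepancy is known to bound private error from below~\cite{MN}. Dupr\'e la Tour~\cite{DlT} builds private rounding from partial colorings in a setting where the rounded vector is itself released, which is not possible here.

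We also borrow the Frank--Wolfe analysis~\cite{Jaggi}, the idea of re-solving from online allocation~\cite{JK}, and the principle that privacy implies generalization~\cite{DFHPRR,BNSSSU}. Gaussian width and Hessian trace replace the dimension in private convex learning in~\cite{TTZ,MMZ}. Our lower bounds adapt fingerprinting~\cite{BUV,BSU} and the hardness of private selection~\cite{BU}.

\textbf{Contributions.} We prove the following.
\begin{itemize}
\item[-] A federated method for~\eqref{P} with arbitrary compact sets that protects each $X_i$ from the server and all other agents, returns exactly feasible models, sends $\mathcal O(n)$ numbers per agent and round, and has a guarantee relative to the global optimum (Theorem~\ref{thm:main}).
\item[-] Matching lower bounds, which give the minimax cost of constraint privacy up to logarithms in three regimes, including the convex setting of~\cite{EBY} with bounded sets and a common weight (Theorem~\ref{thm:minimax}).
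\item[-] A jointly private Shapley--Folkman theorem for arbitrary private costs and every norm (Theorem~\ref{thm:norm}). To our knowledge, it is the first jointly private method for general separable integer programs whose additive error is polylogarithmic in the number of agents.
\end{itemize}

\textbf{Notation.} We write $\avg_i$ for $\frac1m\sum_{i=1}^m$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|z\|_H^2\triangleq z^\top Hz$. The ball $\{z:\|z\|\le r\}$ is $\mathbb B$, and $\Pi_X[z]$ is a nearest point to $z$ in $X$. Ties are broken lexicographically. The optimal value of~\eqref{P} is $f^*$. The letters $c,C$ denote positive absolute constants, and $\tO$ hides logarithmic factors.

\section{Proposed Algorithm}

Let $F\triangleq\avg_if_i$. Fix $\theta\in[0,\min_i\sigma_i]$ such that
\[
\Phi(z)\triangleq F(z)-\tfrac\theta2\|z\|^2
\]
is convex. The choice $\theta=0$ is allowed for all convex losses. Put $\kappa_i\triangleq\sigma_i-\theta$, $\kappa\triangleq\max_i\kappa_i$ and $\bar\kappa\triangleq\avg_i\kappa_i$. Given $m\ge2$, an integer $K\ge2$ and privacy parameters $\eps\in(0,\frac12]$, $\delta\in(0,1)$, set
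\begin{gather*}
J\triangleq\lceil\log_2m\rceil+1,\qquad \delta_0\triangleq\min\{\delta,K^{-2}\},\qquad \Lambda\triangleq\ln(1/\delta_0),\\
s_0\triangleq\frac{4r\sqrt{(J+2)\Lambda}}{m\eps},\qquad s\triangleq s_0\sqrt K,\qquad \omega_k\triangleq\frac2{k+1},\qquad w_k\triangleq\frac{2k}{K(K+1)},
\end{gather*}
where $r$ is such that every $X_i\subseteq\mathbb B$. Note that $\sum_{k=1}^Kw_k=1$.

We work in the usual model of secure aggregation with noise: the server learns only the average of the submitted models plus a Gaussian vector, and no party learns that vector. Below, all $\zeta_k,\zeta_k'$ are fresh independent $\mathcal N(0,s^2I_n)$ vectors. Algorithm~\ref{alg:relax} is a noisy Frank--Wolfe solver, and Algorithm~\ref{alg:main} is the complete method.

\begin{algorithm}[ht]
\caption{Relax}\label{alg:relax}
\begin{algorithmic}[1]
\State \textbf{Input:} local sets $Y_i\subseteq X_i$ and local costs $c_i$. Set $\tilde z_0=\tilde u_0=a_{i,0}=h_{i,0}=0$.
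\For{$k=1,\ldots,K$}
\State Server obtains an estimate $\lambda_k$ of $\nabla\Phi(\tilde z_{k-1})$ and broadcasts this price.
\State Agent $i$ computes $y_{i,k}\in\operatorname{argmin}_{y\in Y_i}\{c_i(y)+\ip{\lambda_k+h_{i,k-1}}{y}\}$.
\State Server broadcasts $\tilde z_k:=(1-\omega_k)\tilde z_{k-1}+\omega_k(\avg_iy_{i,k}+\zeta_k)$.
\If{this call is the warm-up}
\State Server broadcasts $\tilde u_k:=(1-\omega_k)\tilde u_{k-1}+\omega_k(\avg_i\kappa_iy_{i,k}+\kappa\zeta_k')$.
\State Agent $i$ sets $a_{i,k}:=(1-\omega_k)a_{i,k-1}+\omega_ky_{i,k}$ and $h_{i,k}:=\kappa_i(a_{i,k}-\tilde z_k)-\tilde u_k+\bar\kappa\tilde z_k$.
\Else\ $h_{i,k}:=0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Relax-and-Commit}\label{alg:main}
\begin{algorithmic}[1]
\State \emph{Optional warm-up:} run Relax with $Y_i=X_i$ and costs $\frac\theta2\|y\|^2$, and set $a_i:=a_{i,K}$, $h_i:=h_{i,K}$. If the warm-up is skipped, set $a_i=h_i=0$.
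\State Agent $i$ sets $c_i(y):=\frac\theta2\|y\|^2+\ip{h_i}{y-a_i}+\frac\kappa2\|y-a_i\|^2$.
\State Every agent is declared \emph{free} and sets $Y_i:=X_i$.\label{line:start}
\For{phase $j=1,\ldots,J$}
\State Run Relax with the sets $Y_i$ and the costs $c_i$.
\State Each free agent independently \emph{commits} with probability $\frac12$ (probability $1$ if $j=J$).
\State A committing agent draws $k$ with probability $w_k$ and sets $x_i:=y_{i,k}$, $Y_i:=\{x_i\}$.
\EndFor
\State \textbf{Output:} agent $i$ keeps $x_i$.
\end{algorithmic}
\end{algorithm}

A committed agent is no longer free and submits $x_i$ in all later iterations. During the phases, the local step is the single projection $y_{i,k}=\Pi_{Y_i}[(\kappa a_i-h_i-\lambda_k)/(\theta+\kappa)]$. During the warm-up, it is a projection if $\theta>0$ and a linear minimization if $\theta=0$. Counting one exchange for gradients and one for models, the method uses at most $2(J+1)K$ rounds. An agent can draw its index $k$ before the phase starts, so it needs only $\mathcal O(n)$ working memory.

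\noindent\textbf{History of the method.} We denote by $\mathcal F_j$ all randomness up to the end of the call to Relax in phase $j$. It excludes the commitment decisions and indices drawn in that phase.

\section{Methodology}

Since $\avg_i\|x_i\|^2=\|\bar x\|^2+\avg_i\|x_i-\bar x\|^2$, the objective splits as
\begin{align}
f(\bx)=\Phi(\bar x)+\avg_i\tfrac\theta2\|x_i\|^2+W(\bx),\qquad W(\bx)\triangleq\avg_i\tfrac{\kappa_i}2\|x_i-\bar x\|^2.\label{eq:split}
\end{align}
The function $W$ is a convex quadratic form, with
\begin{align}
0\le W(\bx)\le\tfrac\kappa2\avg_i\|x_i\|^2,\qquad m\nabla_iW(\bx)=\kappa_i(x_i-\bar x)-\avg_l\kappa_lx_l+\bar\kappa\bar x.\label{eq:W}
\end{align}
The warm-up serves to replace $W$ by a separable upper bound. It is unnecessary if $\kappa=0$.

A \emph{profile} $p=(p_1,\ldots,p_m)$ consists of probability measures $p_i$ on $X_i$. Let $\ba(p)$ be the vector of their means and $z(p)$ the average of these means. For continuous costs $c_i$, define
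\begin{align}
G(p)\triangleq\Phi(z(p))+\avg_i\textstyle\int c_i\,dp_i,\qquad G^*\triangleq\min_pG(p),\qquad \ell_i(y,\lambda)\triangleq c_i(y)+\ip\lambda y.\label{eq:G}
\end{align}
We identify a feasible $\bx$ with a profile of point masses, so $G^*\le\min_{\bx}G(\bx)$. We also write $\ell_i(p_i,\lambda)\triangleq\int\ell_i(y,\lambda)\,dp_i(y)$. A call to Relax \emph{produces} the profile in which $p_i$ gives weight $w_k$ to $y_{i,k}$. Thus a committing agent samples from $p_i$.

A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-private in input $i$} if
\[
\Pr[\mathcal M(X)\in A]\le e^\eps\Pr[\mathcal M(X')\in A]+\delta
\]
for every event $A$ and all $X=(X_1,\ldots,X_m)$ and $X'$ that differ only in the $i$-th entry. It is \emph{$(\eps,\delta)$-private} if this holds for all $i$. A method for~\eqref{P} is \emph{jointly private} if, for every $i$, the tuple $(x_l)_{l\ne i}$ is $(\eps,\delta)$-private in input $i$. The model $x_i$ must be exempt, because it has to lie in $X_i$. We protect the constraint sets and hold the losses $f_i$ fixed.

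\section{Main Results}

We use three assumptions, none of which asks for convex sets.

\begin{assumption}\label{as:smooth}
The function $\Phi$ is convex and differentiable, and for some matrix $H\succeq0$,
\[
D(y,z)\triangleq\Phi(y)-\Phi(z)-\ip{\nabla\Phi(z)}{y-z}\le\tfrac12\|y-z\|_H^2\qquad\text{for all }y,z\in\R^n.
\]
We write $L\triangleq\|H\|$ and $T\triangleq\operatorname{tr}H$.
\end{assumption}

\begin{assumption}\label{as:grad}
Given the past, the law of $\lambda_k$ depends only on $\tilde z_{k-1}$, and its mean squared distance from $\nabla\Phi(\tilde z_{k-1})$ is at most $\eta^2$.
\end{assumption}

\begin{assumption}\label{as:sets}
Each $X_i$ is a nonempty compact subset of $\mathbb B$.
\end{assumption}

Convex $L_f$-smooth losses satisfy Assumption~\ref{as:smooth} with $\theta=0$ and $H=L_fI_n$. If every agent averages $b$ independent unbiased gradients of variance at most $\nu^2$, Assumption~\ref{as:grad} holds with $\eta^2=\nu^2/(mb)$. We measure the nonconvexity of the sets by
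\[
v^2\triangleq\max_i\ \sup_{a\in\operatorname{conv}X_i}\ \min\left\{\textstyle\int\|y-a\|^2dq(y): q\text{ is a probability measure on }X_i\text{ with mean }a\right\}.
\]
Always $v\le r$, and $v=0$ for convex sets.

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg:main} under Assumptions~\ref{as:smooth}--\ref{as:sets}.

\noindent(i) \textbf{[Feasibility and Privacy]} We always have $x_i\in X_i$. For every $i$, the server's entire view together with $(x_l)_{l\ne i}$ is $(\eps,\delta)$-private in $X_i$.

\noindent(ii) \textbf{[Global Suboptimality]} We have
\[
0\le\E[f(\bx)]-f^*\le C\left(\frac{J^2\Lambda\,r^2T}{(m\eps)^2}+\frac{JLr^2}K+Jr\eta\right)+\kappa V,
\]
where $V=r^2/2$ without the warm-up, and
\[
V=\frac{v^2}2+Cr^2\left(\frac1K+\frac{\sqrt{nJ\Lambda}}{m\eps}\right)
\]
with the warm-up.
\end{theorem}

To state optimality, let $\sigma_i=\sigma$ for all $i$, and fix $\theta\in[0,\sigma]$ and a bound $T$. For a publicly known $F$, take the infimum, over all jointly private methods with feasible outputs, of the worst value of $\E[f(\bx)]-f^*$ over sets satisfying Assumption~\ref{as:sets}. Communication and computation are unrestricted. Let $\mathcal E$ be the supremum of this quantity over all $F$ that satisfy Assumption~\ref{as:smooth} with $\operatorname{tr}H\le T$. Define $\mathcal E_{\rm cvx}$ in the same way for convex sets. We write $\mathcal E\approx A$ if $cA\le\mathcal E\le CA\ln^2(m)\ln(m/\delta)$.

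\begin{theorem}\label{thm:minimax}
Let $1/m\le\eps\le1/4$ and $0<\delta\le1/(50m)$.

\noindent(i) \textbf{[Arbitrary Sets, Weak Coupling]} If $\theta=\sigma$ and $n\ge2$, then
\[
\mathcal E\approx\frac{r^2T}{(m\eps)^2}.
\]
\noindent(ii) \textbf{[Arbitrary Sets, Strong Coupling]} If $\theta<\sigma$ and $n\ge\max\{2,m\eps\}$, then
\[
\mathcal E\approx\frac{r^2T}{(m\eps)^2}+(\sigma-\theta)r^2.
\]
\noindent(iii) \textbf{[Convex Sets]} If $\theta=0$, then for every $n\ge1$,
\[
\mathcal E_{\rm cvx}\approx\frac{r^2T}{(m\eps)^2}+\sigma r^2\min\left\{1,\frac{\sqrt n}{m\eps}\right\}.
\]
Algorithm~\ref{alg:main} attains all three upper bounds.
\end{theorem}

The commitment argument needs neither quadratic costs nor a smooth loss.

\begin{theorem}\label{thm:norm}
\textbf{[Private Shapley--Folkman Theorem]} Let Assumption~\ref{as:sets} hold, and let $c_i:X_i\to\R$ be arbitrary continuous costs. Let $\Phi:\R^n\to\R$ be a public convex function that is $1$-Lipschitz in some norm $\|\cdot\|_\diamond$, and put $\gamma\triangleq\E\|g\|_\diamond$ for $g\sim\mathcal N(0,I_n)$. There is a method with $\mathcal O((m+n)^2\log m)$ rounds that satisfies Theorem~\ref{thm:main}(i), with the pair $(X_i,c_i)$ as the private input, and
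\[
\E\left[\Phi(\bar x)+\avg_ic_i(x_i)\right]\le G^*+C\,\frac{r\gamma}{m\eps}\,J^{3/2}\sqrt{\ln\frac{m+n}\delta}.
\]
\end{theorem}

\begin{remark}
Consider softmax regression with $N_c$ classes, features of norm at most one, a ridge term $\frac\mu2\|z\|^2$, and $\sigma_i=\mu$. Then $\kappa=0$ for $\theta=\mu$, and $H=\frac12I_{N_c}\otimes\Sigma$ is admissible, where $\Sigma$ is the second moment of the features. Hence $T\le N_c/2$. The error is $\tO(r^2N_c/(m\eps)^2)$ for any number of features and any sparsity or quantization constraints. An accuracy $\tau$ above this floor takes $\tO(Lr^2/\tau)$ rounds, with local batches of size $\tO(1+r^2\nu^2/(m\tau^2))$.

The tuning $\sigma=\mu$ is critical. Already for $F=\frac\mu2\|z\|^2$ and $n\ge2$, Proposition~\ref{prop:lower} gives the lower bound $c(\mu-\sigma)r^2\min\{1,n/(m\eps)^2\}$ if $\sigma<\mu$, and $c(\sigma-\mu)r^2\min\{1,n/(m\eps)\}$ if $\sigma>\mu$. So no other common weight permits an error that vanishes uniformly in the dimension.
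\end{remark}

\begin{remark}
Consider minimizing $\sum_ic_i(x_i)$ subject to $\sum_ix_i\le b$ and $x_i\in X_i$, with finite sets $X_i$. Let the convex relaxation have value $\mathrm{OPT}$ and an optimal multiplier with $\|\lambda^*\|_\infty\le P$. Write $U\triangleq\|(\sum_ix_i-b)_+\|_1$. Theorem~\ref{thm:norm} with $\Phi(z)=2P\|(z-b/m)_+\|_1$ gives
\[
\E\left[\textstyle\sum_ic_i(x_i)+2PU\right]\le\mathrm{OPT}+\tO(Pnr/\eps).
\]
Duality gives $\sum_ic_i(x_i)\ge\mathrm{OPT}-PU$, so $\E U=\tO(nr/\eps)$. This is the order obtained in~\cite{HHRW} for fractional solutions. If $\|\lambda^*\|_1\le P$, the same argument with the $\ell_\infty$ norm bounds the expected largest violation by $\tO(r/\eps)$.
\end{remark}

\section{Convergence Analysis}

We first treat privacy, then a single call to Relax, then the commitment phases and the warm-up, and finally the lower bounds. The theorems are proved at the end of the section.

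We use the following consequence of~\cite[Propositions 1.3 and 1.6, Lemma 2.3]{BS}. Suppose that at most $Q$ adaptively chosen queries of Euclidean sensitivity $S$ are answered with independent $\mathcal N(0,s^2I)$ noise. Then the answers are $(\rho+2\sqrt{\rho\ln(1/\delta_0)},\delta_0)$-private, where $\rho=QS^2/(2s^2)$.

\begin{lemma}\label{lem:priv}
Theorem~\ref{thm:main}(i) holds. Moreover, for fixed costs, the prices of a single phase are an $(\eps,\delta_0)$-private function of $(Y_1,\ldots,Y_m)$.
\end{lemma}
\begin{proof}
Feasibility is immediate. Fix all commitment coins and indices, whose law does not depend on the sets. Each agent's submissions and output are then functions of its own input and the earlier broadcasts. Hence each noisy average is a query of sensitivity $2r/m$, after dividing the second warm-up query by $\kappa$ (it is void if $\kappa=0$). There are at most $(J+2)K$ queries, so $\rho=\eps^2/(8\Lambda)$. Since $\Lambda\ge1$, we have $\rho+2\sqrt{\rho\Lambda}\le\eps$. The prices and the other agents' outputs are post-processings of the answers. Averaging over the coins proves the first claim. The second follows in the same way from the $K$ queries of one phase.
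\end{proof}

The next lemma is a form of the generalization property of~\cite{DFHPRR,BNSSSU}.

\begin{lemma}\label{lem:transfer}
Let $Y_1,\ldots,Y_m$ be independent, and let $\lambda$ be the output of an $(\eps,\delta_0)$-private mechanism on them. Let $Y_i'$ be a copy of $Y_i$ that is independent of everything else. For every measurable $\phi\ge0$,
\[
\E\phi(Y_i,\lambda)\le e^\eps\,\E\phi(Y_i',\lambda)+\sqrt{\delta_0\,\E\phi(Y_i,\lambda)^2}.
\]
\end{lemma}
\begin{proof}
Let $P$ and $P'$ be the laws of $(Y_i,\lambda)$ and $(Y_i',\lambda)$. Let $\lambda'$ be the output when $Y_i$ is replaced by $Y_i'$. Then $(Y_i,\lambda')$ has law $P'$. Applying privacy conditionally on all inputs gives $P(A)\le e^\eps P'(A)+\delta_0$ for every $A$. Thus the positive part of $P-e^\eps P'$ has mass at most $\delta_0$, and it is dominated by $P$. Apply the Cauchy--Schwarz inequality to the integral of $\phi$ against it.
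\end{proof}

In Lemmas~\ref{lem:fw}--\ref{lem:phase}, the inputs of the call are fixed. Put $\bar y_k\triangleq\avg_iy_{i,k}$, and write $\tilde z_k=z_k+\xi_k$, where $z_0=\xi_0=0$ and
\[
z_k=\sum_{l\le k}\frac{2l}{k(k+1)}\bar y_l\in\mathbb B,\qquad \xi_k=\sum_{l\le k}\frac{2l}{k(k+1)}\zeta_l.
\]
The produced profile satisfies $z(p)=z_K$. For $k\ge1$, the vector $\xi_k$ is a centered isotropic Gaussian with coordinate variance
\begin{align}
\frac{2(2k+1)}{3k(k+1)}\,s^2\le\frac{2s^2}{k+1}\le s^2.\label{eq:var}
\end{align}

\begin{lemma}\label{lem:fw}
Let $\Phi$ be convex and differentiable, and let Assumptions~\ref{as:grad} and~\ref{as:sets} hold. Suppose that $\E D(\tilde z_k,\tilde z_{k-1})\le\frac12\omega_k^2A_k$ for all $k$. Then, for every $z\in\mathbb B$,
\[
\E\Phi(\tilde z_K)\le\Phi(z)+\sum_kw_k\E\ip{\lambda_k}{\bar y_k-z}+\Gamma,\qquad\Gamma\triangleq\frac2{K^2}\sum_kA_k+2r\eta.
\]
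Under Assumption~\ref{as:smooth}, one may take $\Gamma=16Lr^2/K+6s_0^2T+2r\eta$.
\end{lemma}
\begin{proof}
The definition of $D$ and the gradient inequality at $\tilde z_{k-1}$ give
\[
\Phi(\tilde z_k)-\Phi(z)\le(1-\omega_k)(\Phi(\tilde z_{k-1})-\Phi(z))+\omega_k\ip{\nabla\Phi(\tilde z_{k-1})}{\bar y_k+\zeta_k-z}+D(\tilde z_k,\tilde z_{k-1}).
\]
Multiply by $k(k+1)/(K(K+1))$, sum over $k$, and take expectations. The sum telescopes because $k(k+1)(1-\omega_k)=(k-1)k$. The inner products with $\zeta_k$ have mean zero. Replacing the gradients by the $\lambda_k$ costs at most $2r\eta$, and $k(k+1)\omega_k^2/2\le2$. This proves the first claim.

Under Assumption~\ref{as:smooth}, the independence of $\zeta_k$ and~\eqref{eq:var} give
\[
\E\|\bar y_k-z_{k-1}-\xi_{k-1}+\zeta_k\|_H^2\le8Lr^2+2s^2T+s^2T.
\]
So $A_k=8Lr^2+3s^2T$ is admissible.
\end{proof}

The true average $z_K$ is correlated with $\xi_K$, so Jensen's inequality does not remove the noise from $\Phi(\tilde z_K)$. The next lemma does.

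\begin{lemma}\label{lem:denoise}
Let Assumptions~\ref{as:smooth}--\ref{as:sets} hold. Let $\Psi$ be a convex, weakly continuous function of the profiles supported on compact sets $Y_i$, and let $M\triangleq\min_q\{\Phi(z(q))+\Psi(q)\}$ over these profiles. If the produced profile satisfies $\E[\Phi(\tilde z_K)+\Psi(p)]\le M+E$, then
\[
\E\Phi(z_K)\le\E\Phi(\tilde z_K)+E+2s_0^2T.
\]
\end{lemma}
\begin{proof}
Let $q$ attain $M$. Put $z^*=z(q)$, $\lambda^*=\nabla\Phi(z^*)$ and $B(\cdot)=D(\cdot,z^*)\ge0$. First-order optimality gives $\Psi(p)-\Psi(q)+\ip{\lambda^*}{z_K-z^*}\ge0$. Therefore
\[
\Phi(\tilde z_K)+\Psi(p)-M\ge B(\tilde z_K)+\ip{\lambda^*}{\xi_K},
\]
and so $\E B(\tilde z_K)\le E$. Assumption~\ref{as:smooth} implies $B(u-\xi)+B(u+\xi)\le2B(u)+\|\xi\|_H^2$ for all $u,\xi$. Since $B\ge0$, we get $B(z_K)\le2B(\tilde z_K)+\|\xi_K\|_H^2$. Finally, $\E\xi_K=0$ and~\eqref{eq:var} give
\[
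\E[\Phi(z_K)-\Phi(\tilde z_K)]=\E[B(z_K)-B(\tilde z_K)]\le E+2s_0^2T.\qedhere
\]
\end{proof}

In the following guarantee, the comparison profile need not be supported on the current sets $Y_i$. This lets us compare consecutive phases.

\begin{lemma}\label{lem:phase}
Let Assumptions~\ref{as:smooth}--\ref{as:sets} hold, and put $\Delta\triangleq32Lr^2/K+14s_0^2T+4r\eta$. Consider a call other than the warm-up, on nonempty compact sets $Y_i\subseteq X_i$. For every profile $q$ on $X_1,\ldots,X_m$,
\begin{align}
\E G(p)\le G(q)+\sum_kw_k\avg_i\E\Big[\min_{y\in Y_i}\ell_i(y,\lambda_k)-\ell_i(q_i,\lambda_k)\Big]+\Delta.\label{eq:P1}
\end{align}
In addition, for every $k$,
\begin{align}
4r\left(\E\|\lambda_k-\nabla\Phi(0)\|^2\right)^{1/2}\le K\Delta.\label{eq:P2}
\end{align}
\end{lemma}
\begin{proof}
Let $\Psi(p)=\avg_i\int c_i\,dp_i$, which equals $\sum_kw_k\avg_ic_i(y_{i,k})$ for the produced profile. Add $\E\Psi(p)$ to the bound of Lemma~\ref{lem:fw} with $z=z(q)$. Since $y_{i,k}$ minimizes $\ell_i(\cdot,\lambda_k)$ over $Y_i$, we obtain~\eqref{eq:P1} with $\E[\Phi(\tilde z_K)+\Psi(p)]$ on the left and $\Gamma$ in place of $\Delta$. If $q$ is supported on the $Y_i$, the brackets are nonpositive. Hence Lemma~\ref{lem:denoise} applies with $E=\Gamma$. Its conclusion does not involve $q$, and $2\Gamma+2s_0^2T=\Delta$. This proves~\eqref{eq:P1} for all $q$.

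Since $\Phi$ is convex and $L$-smooth, $\|\nabla\Phi(z)-\nabla\Phi(0)\|^2\le2LD(z,0)\le L\|z\|_H^2$. Also $\E\|\tilde z_{k-1}\|_H^2\le2Lr^2+2s^2T$. So the left side of~\eqref{eq:P2} is at most
\[
4r\eta+4\sqrt{2Lr^2(Lr^2+s^2T)}\le4r\eta+6(Lr^2+s^2T)\le K\Delta.\qedhere
\]
\end{proof}

We come to the main step, in which privacy pays for the rounding.

\begin{proposition}\label{prop:commit}
Fix continuous costs $c_i$ and run Algorithm~\ref{alg:main} from line~\ref{line:start}, under Assumptions~\ref{as:grad} and~\ref{as:sets}. Suppose that~\eqref{eq:P1} and~\eqref{eq:P2} hold with some $\Delta$ for every possible call. Then the profile $p^J$ produced in the last phase satisfies
\[
\E G(p^J)\le G^*+2J\Delta.
\]
The expected number of free agents during that phase is at most one.
\end{proposition}
\begin{proof}
Let $p^j$ be the profile produced in phase $j$. In the first phase $Y_i=X_i$, so~\eqref{eq:P1} gives $\E G(p^1)\le G^*+\Delta$.

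Let $j<J$, and let $Y_i$ and $\lambda_k$ denote the sets and prices of phase $j+1$. Apply~\eqref{eq:P1} with $q=p^j$, conditionally on $\mathcal F_j$ and the sets. This gives
\begin{align}
\E G(p^{j+1})\le\E G(p^j)+\Delta+\sum_kw_k\avg_i\E b_{i,k},\qquad b_{i,k}\triangleq\min_{y\in Y_i}\ell_i(y,\lambda_k)-\ell_i(p_i^j,\lambda_k).\label{eq:step}
\end{align}
We show that $\E b_{i,k}\le\Delta$. Condition on $\mathcal F_j$. If agent $i$ committed before phase $j$, then $p_i^j$ is the point mass on $Y_i$, and $b_{i,k}=0$. Otherwise, define
\[
\phi(Y,\lambda)\triangleq\min_{y\in Y}\ell_i(y,\lambda)-\min_{y\in X_i}\ell_i(y,\lambda)\ge0.
\]
The set $Y_i$ equals $X_i$ with probability $\frac12$, and otherwise it is a singleton drawn from $p_i^j$. Hence, for a conditionally independent copy $Y_i'$ and every fixed $\lambda$,
\[
\E[\phi(Y_i',\lambda)\mid\mathcal F_j]=\tfrac12\Big(\ell_i(p_i^j,\lambda)-\min_{y\in X_i}\ell_i(y,\lambda)\Big).
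\]
Given $\mathcal F_j$, the sets $Y_1,\ldots,Y_m$ are independent, and $\lambda_k$ is private in them by Lemma~\ref{lem:priv}. Since $e^\eps\le2$, Lemma~\ref{lem:transfer} yields
\begin{align}
\E[b_{i,k}\mid\mathcal F_j]=\E[\phi(Y_i,\lambda_k)-2\phi(Y_i',\lambda_k)\mid\mathcal F_j]\le\sqrt{\delta_0\,\E[\phi(Y_i,\lambda_k)^2\mid\mathcal F_j]}.\label{eq:key}
\end{align}

It remains to bound the last term. We may let every agent draw an index at the end of phase $j$, whether or not it uses it. Let $\lambda'$ be the phase-$j$ price at agent $i$'s index. If the agent commits in phase $j$, its point minimizes $\ell_i(\cdot,\lambda')$ over $X_i$, so $\phi(Y_i,\lambda_k)\le2r\|\lambda_k-\lambda'\|$. If it stays free, then $\phi(Y_i,\lambda_k)=0$. The index is independent of $\mathcal F_j$, so $\lambda'$ satisfies~\eqref{eq:P2}, as does $\lambda_k$. Taking expectations in~\eqref{eq:key} and using Jensen's inequality,
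\[
\E b_{i,k}\le2r\sqrt{\delta_0\,\E\|\lambda_k-\lambda'\|^2}\le\sqrt{\delta_0}\,K\Delta\le\Delta.
\]
By~\eqref{eq:step}, each later phase adds at most $2\Delta$. Finally, an agent is free during phase $J$ with probability $2^{-(J-1)}\le1/m$.
\end{proof}

The next proposition relates $G$ to the original objective.

\begin{proposition}\label{prop:warm}
Let Assumptions~\ref{as:smooth}--\ref{as:sets} hold, let $\Delta$ be as in Lemma~\ref{lem:phase}, and let $G$ be built from the costs in Algorithm~\ref{alg:main}. Without the warm-up, $f(\bx)-f^*\le G(\bx)-G^*+\kappa r^2/2$. With the warm-up,
\[
\E f(\bx)-f^*\le\E[G(\bx)-G^*]+\Delta+\kappa\left(\frac{v^2}2+\frac{16r^2}K+30r\sqrt n\,s_0\right).
\]
\end{proposition}
\begin{proof}
Without the warm-up,~\eqref{eq:split} and~\eqref{eq:W} give $f\le G\le f+\kappa r^2/2$ on feasible points, which proves the first claim.

For the warm-up, put $\Psi(q)=\avg_i\int\frac\theta2\|y\|^2dq_i+W(\ba(q))$. Let $q$ minimize $\Phi(z(q))+\Psi(q)$, with value $M$. By~\eqref{eq:split}, $M\le f^*$. Write $\ba_k=(a_{i,k})_i$ and $\mathbf y_k=(y_{i,k})_i$. By~\eqref{eq:W}, $W(\ba_k-\ba_{k-1})\le2\omega_k^2\kappa r^2$. So the telescoping argument of Lemma~\ref{lem:fw}, applied to $W$ without noise, gives
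\begin{align}
W(\ba_K)\le W(\ba(q))+\sum_kw_k\ip{\nabla W(\ba_{k-1})}{\mathbf y_k-\ba(q)}+8\kappa r^2/K.\label{eq:Wfw}
\end{align}
Define $\xi_k'$ from the $\zeta_l'$ as $\xi_k$ is defined from the $\zeta_l$. By~\eqref{eq:W}, $h_{i,k}-m\nabla_iW(\ba_k)=-(\kappa_i-\bar\kappa)\xi_k-\kappa\xi_k'$. Thus~\eqref{eq:var} gives
\begin{align}
\E\|h_{i,k}-m\nabla_iW(\ba_k)\|\le2\kappa s\sqrt{2n/(k+1)}.\label{eq:h}
\end{align}
Since $\sum_kw_kk^{-1/2}\le2/\sqrt K$, replacing $m\nabla_iW(\ba_{k-1})$ by $h_{i,k-1}$ in~\eqref{eq:Wfw} costs at most $12\kappa r\sqrt n\,s_0$ in expectation. Add the bound of Lemma~\ref{lem:fw} with $z=z(q)$, and use that $y_{i,k}$ minimizes $\frac\theta2\|y\|^2+\ip{\lambda_k+h_{i,k-1}}y$ over $X_i$. For the warm-up profile $p$, this yields
\[
\E[\Phi(\tilde z_K)+\Psi(p)]\le M+E,\qquad E=\Gamma+8\kappa r^2/K+12\kappa r\sqrt n\,s_0.
\]
Lemma~\ref{lem:denoise} now gives
\begin{align}
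\E[\Phi(z(p))+\Psi(p)]\le f^*+\Delta+16\kappa r^2/K+24\kappa r\sqrt n\,s_0.\label{eq:warm}
\end{align}

Let $\ba=\ba_K=\ba(p)$. Let $\hat q_i$ have the least variance among probability measures on $X_i$ with mean $a_i$. Its variance is at most $v^2$, and its second moment is at most that of $p_i$. Therefore
\begin{align}
G^*+W(\ba)\le G(\hat q)+W(\ba)\le\Phi(z(p))+\Psi(p)+\kappa v^2/2.\label{eq:minvar}
\end{align}
On the other hand, $W(\bx)=W(\ba)+\ip{\nabla W(\ba)}{\bx-\ba}+W(\bx-\ba)$. With~\eqref{eq:split},~\eqref{eq:W} and~\eqref{eq:h}, this gives
\[
\E f(\bx)\le\E[G(\bx)+W(\ba)]+6\kappa r\sqrt n\,s_0.
\]
Combining this with~\eqref{eq:warm} and~\eqref{eq:minvar} completes the proof.
\end{proof}

We turn to lower bounds. Let $\beta_1\ge\cdots\ge\beta_n$ be the eigenvalues of $H\succeq0$, with orthonormal eigenvectors $e_j$, and put $T_k\triangleq\beta_1+\cdots+\beta_k$. The next lemma is a weighted version of the fingerprinting argument of~\cite{BUV,BSU}.

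\begin{lemma}\label{lem:finger}
Let $\eps\le1/4$, $\delta\le1/(48N)$ and $1\le k\le n$. Every $(\eps,\delta)$-private estimator $\hat d$ of the mean $\bar d$ of $d_1,\ldots,d_N\in\mathbb B$ satisfies, on some input,
\[
\E\|\hat d-\bar d\|_H^2\ge\frac{r^2T_k}{144(\sqrt k+N\eps)^2}.
\]
\end{lemma}
\begin{proof}
We may assume $\beta_k>0$. Draw $\pi_1,\ldots,\pi_k$ independently and uniformly from $[-1,1]$. Given $\pi$, draw independent signs $t_{ij}$ with mean $\pi_j$, and put $d_i=r\sum_{j\le k}\sqrt{\beta_j/T_k}\,t_{ij}e_j$. Rescale the coordinates of $\hat d$ and clip them to $[-1,1]$. This gives estimates $\hat t_j$ of $\bar t_j\triangleq\frac1N\sum_it_{ij}$ with
\[
S^2\triangleq\sum_j\beta_j^2\,\E(\hat t_j-\bar t_j)^2\le\frac{T_k}{r^2}\,\E\|\hat d-\bar d\|_H^2.
\]
Define $Z_i\triangleq\sum_j\beta_j(\hat t_j-\bar t_j+t_{ij}/N)(t_{ij}-\pi_j)$, so that $|Z_i|\le4T_k$. For a bounded, possibly randomized function $\psi$ of the signs, differentiating the likelihood gives
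\[
\E\Big[\psi\sum_i(t_{ij}-\pi_j)\,\Big|\,\pi\Big]=(1-\pi_j^2)\,\partial_{\pi_j}\E[\psi\mid\pi].
\]
Integration by parts shows that the expectation of this quantity is $2\E[\pi_j\psi]$. Take $\psi=\hat t_j-\bar t_j$ and note that $\E[t_{ij}(t_{ij}-\pi_j)]=2/3$. By the Cauchy--Schwarz inequality,
\begin{align}
\textstyle\sum_i\E Z_i\ge\frac23T_k-2\sqrt k\,S.\label{eq:fp}
\end{align}

Define $Z_i'$ like $Z_i$, except that $\hat t$ is computed after row $i$ is replaced by an independent copy given $\pi$. Its first factors are then independent of $(t_{ij})_j$ given $\pi$, and they have the same law as those of $Z_i$. Hence $\E Z_i'=0$ and $(\E Z_i'^2)^{1/2}\le S+T_k/N$. Privacy, applied to the positive and negative parts, gives
\[
\E Z_i\le e^\eps\E(Z_i')_+-e^{-\eps}\E(Z_i')_-+8\delta T_k=\sinh(\eps)\,\E|Z_i'|+8\delta T_k.
\]
Since $\sinh\eps\le\frac43\eps$, we obtain $\sum_i\E Z_i\le2N\eps S+T_k/2$. Together with~\eqref{eq:fp}, this gives $S\ge T_k/(12(\sqrt k+N\eps))$, and the claim follows.
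\end{proof}

\begin{proposition}\label{prop:lower}
Let $1/m\le\eps\le1/4$, $\delta\le1/(50m)$, and $\sigma_i=\sigma=\theta+\kappa$ for all $i$. Every jointly private method with feasible outputs has worst-case error at least

\noindent(a) $cr^2T_k/(m\eps)^2-\kappa r^2/2$ with $k=\min\{n,\lceil(m\eps)^2\rceil\}$, if $\Phi(z)=\frac12\|z\|_H^2$ and $n\ge2$;

\noindent(b) $c\kappa r^2\min\{1,n/(m\eps)\}$, if $\Phi=0$;

\noindent(c) $c\sigma r^2\min\{1,\sqrt n/(m\eps)\}$ on convex sets, if $F=0$;

\noindent(d) $cr^2T/(m\eps)^2$ on convex sets, if $F(z)=\frac T2\ip{e_1}z^2$ and $T\ge2\sigma$.
\end{proposition}
\begin{proof}
Note that $m\ge4$. In (a), (c) and (d), the first $N$ agents have singleton sets $\{d_i\}$ and the others have a fixed set. By joint privacy, every function of $(x_i)_{i>N}$ is private in $(d_1,\ldots,d_N)$.

\noindent(a) Take $N=\lfloor m/2\rfloor$ and give the other agents the sphere of radius $r$. The sum of these $m-N\ge2$ spheres is the ball of radius $(m-N)r$, so $\bar x=0$ is attainable. On the feasible set, $f$ equals $\frac12\|\bar x\|_H^2-\frac\kappa2\|\bar x\|^2$ plus a constant. With $\hat d=-\frac1N\sum_{i>N}x_i$, we get
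\[
f(\bx)-f^*\ge\tfrac12(N/m)^2\|\hat d-\bar d\|_H^2-\kappa r^2/2.
\]
Apply Lemma~\ref{lem:finger}, noting that $N\ge m/3$ and $\sqrt k+N\eps\le2m\eps$.

\noindent(b) Hoeffding's inequality for random sign vectors and a union bound give $U=\lfloor e^{n/16}\rfloor$ vectors $u_l$ of norm $r$ with $|\ip{u_l}{u_{l'}}|\le r^2/2$ for $l\ne l'$. The $2U$ points $\pm u_l$ are at least $r$ apart. Put
\[
N_1=\lfloor1/(4\eps)\rfloor,\qquad N_2=\min\left\{\max\{1,\lfloor n/100\rfloor\},\lfloor m/(2N_1)\rfloor\right\},
\]
and form $N_2$ groups of $N_1$ agents. The members of a group share a random set that contains exactly one of $u_l,-u_l$ for each $l$, with all signs independent and uniform. The remaining agents, at least $m/2$ of them, receive all $2U$ points.

Let $A$ be the event that all sets share a point. It is certain if $N_2=1$. Otherwise $U\ge10\cdot2^{N_2}$, so $\Pr[A]\ge1-e^{-10}$. On $A$ we have $f^*=\theta r^2/2$, and
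\[
f(\bx)-f^*=\frac\kappa{4m^2}\sum_{i,j}\|x_i-x_j\|^2\ge\frac{\kappa r^2}{2m^2}\,\#\{(i,j):i\text{ in a group},\ j\text{ in no group},\ x_j\notin X_i\}.
\]
Fix $i$ in a group and $j$ in none. If the method is run with the set of $i$'s group replaced by an independent copy, its output $x_j$ lies in the original $X_i$ with probability $\frac12$. Changing the $N_1$ inputs one at a time gives
\[
\Pr[x_j\in X_i]\le e^{N_1\eps}\left(\tfrac12+N_1\delta\right)\le0.65.
\]
Hence $\Pr[A,\ x_j\notin X_i]\ge\frac13$, and the expected error is at least $\kappa r^2N_1N_2/(12m)$. Finally, $N_1N_2\ge c\min\{m,n/\eps\}$.

\noindent(c) Give the agents $i>N$ the set $\mathbb B$. Let $\hat d$ be the mean of their models, and let $\alpha=N/m$. Decomposing the variance between the two groups gives
\begin{align}
\avg_i\|x_i-\bar x\|^2\ge\tfrac1m\textstyle\sum_{i\le N}\|d_i-\bar d\|^2+\alpha(1-\alpha)\|\hat d-\bar d\|^2,\label{eq:anova}
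\end{align}
with equality when the models $x_i$, $i>N$, coincide. Thus $f(\bx)-f^*\ge\frac\sigma2\alpha(1-\alpha)\|\hat d-\bar d\|^2$. Take $N=\min\{\lfloor m/2\rfloor,\lceil\sqrt n/\eps\rceil\}$. Lemma~\ref{lem:finger} with $H=I_n$ and $k=n$ gives $\E\|\hat d-\bar d\|^2\ge cr^2$, which proves the claim.

\noindent(d) Use the sets of (c) with $N=\lfloor m/2\rfloor$ and with all $d_i$ on the axis $\R e_1$. Put $d=\ip{e_1}{\bar d}$ and $y=\ip{e_1}{\hat d}$. By~\eqref{eq:anova}, up to a constant that does not depend on $\bx$,
\[
f(\bx)\ge\tfrac T2(\alpha d+(1-\alpha)y)^2+\tfrac\sigma2\alpha(1-\alpha)(d-y)^2,
\]
with equality if $x_i=ye_1$ for all $i>N$. The right side is minimized at $y=-\varrho d$, where
\[
\varrho=\frac{\alpha(T-\sigma)}{(1-\alpha)T+\alpha\sigma}\in\left[\tfrac16,1\right].
\]
This point is feasible, so $f(\bx)-f^*\ge\frac T8(y+\varrho d)^2$. Apply Lemma~\ref{lem:finger} in dimension one to the estimator $-y/\varrho$.
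\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Part (i) is Lemma~\ref{lem:priv}. For (ii), condition on the warm-up, which fixes the costs. Given $\mathcal F_J$, the outputs are independent with laws $p_i^J$. Only free agents have nonzero variance, and each variance is at most $r^2$. Assumption~\ref{as:smooth}, Lemma~\ref{lem:phase} and Proposition~\ref{prop:commit} give
\[
\E G(\bx)\le\E G(p^J)+\frac{Lr^2}{2m^2}\le G^*+2J\Delta+\frac{Lr^2}{2m^2}.
\]
Insert this into Proposition~\ref{prop:warm}, substitute the values of $\Delta$ and $s_0$, and use $L\le T$. The lower bound $0$ follows from feasibility.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:minimax}.}
For the upper bounds, apply Theorem~\ref{thm:main} with $\eta=0$ and $K=\lceil(m\eps)^2\rceil+1$, so that $\Lambda\le C\ln(m/\delta)$. Use the warm-up only in (iii), where $v=0$, and only when $\sqrt n\le m\eps$.

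For the lower bounds, use Proposition~\ref{prop:lower}. Part (a) with $H=Te_1e_1^\top$ proves (i). In (ii), the same instance gives $\mathcal E+\kappa r^2/2\ge cr^2T/(m\eps)^2$, and part (b) gives $\mathcal E\ge c\kappa r^2$. These two bounds imply the claim. For (iii), combine (c) and (d) if $T\ge2\sigma$. If $T<2\sigma$, then (c) alone suffices, because $m\eps\ge1$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:norm}.}
Let $\Phi_t(z)\triangleq\E\Phi(z+tg)$. This function is convex and $1$-Lipschitz in $\|\cdot\|_\diamond$. It satisfies $\Phi\le\Phi_t$, and $\Phi_{t'}\le\Phi_t+(t'-t)\gamma$ for $t'\ge t\ge0$. For $t>0$, Gaussian integration by parts gives
\[
\operatorname{tr}\nabla^2\Phi_t(z)=\tfrac1t\,\E\ip{\nabla\Phi(z+tg)}g\le\gamma/t,
\]
so $\Phi_t$ is $(\gamma/t)$-smooth. Every gradient $\lambda$ of $\Phi_t$ satisfies $\sqrt{2/\pi}\,\|\lambda\|=\E|\ip\lambda g|\le\gamma$, so $\|\lambda\|\le2\gamma$.

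Take $K=(m+n)^2$ and $t=s_0$. Run Algorithm~\ref{alg:main} from line~\ref{line:start} with the given costs and the prices $\lambda_k=\nabla\Phi_t(\tilde z_{k-1})$. The proof of Lemma~\ref{lem:priv} applies unchanged to the inputs $(X_i,c_i)$. We verify~\eqref{eq:P1} and~\eqref{eq:P2} with $\Phi_t$ in place of $\Phi$.

For every $u$, we have
\[
\E\Phi_t(u+\omega_k\zeta_k)=\Phi_{\sqrt{t^2+\omega_k^2s^2}}(u)\le\Phi_t(u)+\frac{\omega_k^2s^2\gamma}{2t}.
\]
Apply this conditionally, with $u=\tilde z_{k-1}+\omega_k(\bar y_k-\tilde z_{k-1})$, and then use smoothness and~\eqref{eq:var}. It follows that Lemma~\ref{lem:fw} holds with $A_k=(\gamma/s_0)(s^2+8r^2+4ns^2/k)$. Since $r^2/K\le r^2/m^2\le s_0^2$ and $n(1+\ln K)\le2K$,
\[
\Gamma\le\frac\gamma{s_0}\left(2s_0^2+\frac{16r^2}K+\frac{8ns_0^2(1+\ln K)}K\right)\le34\gamma s_0.
\]
The Lipschitz property and~\eqref{eq:var} give $\E\Phi_t(z_K)\le\E\Phi_t(\tilde z_K)+2\gamma s_0$. Adding the costs as in Lemma~\ref{lem:phase} proves~\eqref{eq:P1} with $\Delta=36\gamma s_0$. The left side of~\eqref{eq:P2} is at most $16r\gamma\le K\Delta$.

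Thus Proposition~\ref{prop:commit} applies. In the final commitment, each free agent moves the average by at most $2r/m$, and at most one agent is free in expectation. This costs at most $4r\gamma/m\le4\gamma s_0$. Passing from $\Phi_t$ back to $\Phi$ costs $\gamma s_0$. The total error is at most $(72J+5)\gamma s_0$, which is the stated bound.\hfill$\square$

\section{CONCLUSION}

Local constraint sets in personalized FL can be given a formal privacy guarantee while every model remains exactly feasible, and they need not be convex. Under weak coupling, the minimax distance from the global optimal value is $r^2T/(m\eps)^2$ up to logarithms. We also identified the minimax error for convex sets, and for strong coupling in high dimension. The rounding argument uses only a price-based guarantee for the relaxation and the privacy of the prices, so it extends to separable integer programs in any norm.

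The results have limits. The sets must be bounded, the server must see only noisy averages, and the training data are not protected. We do not claim that the numbers of rounds and gradient samples, or the logarithmic factors, are optimal. The minimax error for nonconvex sets under strong coupling remains open when $n<m\eps$.

\begin{thebibliography}{99}
\small
\bibitem{EBY} M. Ebrahimi, D. Burbano, and F. Yousefian, ``A locally penalized cross-estimate federated method with guarantees for constrained personalized learning,'' arXiv:2603.19617, 2026.
\bibitem{KPRU} M. Kearns, M. Pai, A. Roth, and J. Ullman, ``Mechanism design in large games: Incentives and privacy,'' in \emph{ITCS}, 2014.
\bibitem{HHRW} J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, ``Jointly private convex programming,'' in \emph{SODA}, 2016.
\bibitem{HZ} Z. Huang and X. Zhu, ``Near optimal jointly private packing algorithms via dual multiplicative weight update,'' in \emph{SODA}, 2018.
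\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol. 37, 1969.
\bibitem{AE} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol. 1, 1976.
\bibitem{BLOPW} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' \emph{SIAM J. Optim.}, vol. 33, 2023.
\bibitem{Wang} M. Wang, ``Vanishing price of decentralization in large coordinative nonconvex optimization,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{DA} B. Dubois-Taine and A. d'Aspremont, ``Frank--Wolfe meets Shapley--Folkman: A systematic approach for solving nonconvex separable problems with linear constraints,'' arXiv:2406.18282, 2024.
\bibitem{Ban} W. Banaszczyk, ``Balancing vectors and Gaussian measures of $n$-dimensional convex bodies,'' \emph{Random Struct. Algorithms}, vol. 12, 1998.
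\bibitem{BDGL} N. Bansal, D. Dadush, S. Garg, and S. Lovett, ``The Gram--Schmidt walk: A cure for the Banaszczyk blues,'' in \emph{STOC}, 2018.
\bibitem{MN} S. Muthukrishnan and A. Nikolov, ``Optimal private halfspace counting via discrepancy,'' in \emph{STOC}, 2012.
\bibitem{DlT} M. Dupr\'e la Tour, ``Differentially private multicolor discrepancy and fair division of indivisible goods,'' arXiv:2609.15372, 2026.
\bibitem{Jaggi} M. Jaggi, ``Revisiting Frank--Wolfe: Projection-free sparse convex optimization,'' in \emph{ICML}, 2013.
\bibitem{JK} S. Jasin and S. Kumar, ``A re-solving heuristic with bounded revenue loss for network revenue management with customer choice,'' \emph{Math. Oper. Res.}, vol. 37, 2012.
\bibitem{DFHPRR} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{STOC}, 2015.
\bibitem{BNSSSU} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{STOC}, 2016.
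\bibitem{TTZ} K. Talwar, A. Thakurta, and L. Zhang, ``Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry,'' arXiv:1411.5417, 2014.
\bibitem{MMZ} Y.-A. Ma, T. V. Marinov, and T. Zhang, ``Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization,'' arXiv:2206.01836, 2022.
\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{STOC}, 2014.
\bibitem{BSU} M. Bun, T. Steinke, and J. Ullman, ``Make up your mind: The price of online queries in differential privacy,'' in \emph{SODA}, 2017.
\bibitem{BU} M. Bafna and J. Ullman, ``The price of selection in differential privacy,'' in \emph{COLT}, 2017.
\bibitem{BS} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016; numbering as in arXiv:1605.02065.
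\end{thebibliography}

\end{document}
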